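# The Price of Closing the Representability Gap: How Many Hyperplanes Match a Kernel SVM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Multi-hyperplane Machine (MM) keeps several weights per class and predicts with the one that responds most strongly. Its accuracy usually falls between those of linear and kernel SVMs. Enough weights close the gap to kernel SVMs, and we determine how many. Fix a nonlinear polynomial or RBF kernel. Let $k$ be the number of weights needed to come within $\epsilon$ of the margin error of every two-class SVM of norm $B$, on every distribution of unit vectors in $\mathbb R^D$. We prove that

$$\ln k=\Theta\big(D\ln(1+t/D)\big),\qquad t=\min\big\{(B\ln(2/\epsilon))^{2/3},\,B^2\big\}.$$

In high dimension and at fixed accuracy, $\exp(\Theta(B^{2/3}))$ weights are thus necessary and sufficient, whereas covering arguments give an exponent of about $B^2$. The upper bound comes from a randomized conversion that never looks at the data. It extends to multiple classes and, with an extra factor $O(\ln^2B)$ in the exponent, holds uniformly over all dot-product kernels. The lower bound holds for every nonlinear dot-product kernel and for every classifier with convex cells.

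**Categories and Subject Descriptors:** I.5.2 [Pattern Recognition]: Design Methodology

**General Terms:** Algorithms, Theory

**Keywords:** Nonlinear classification, Multi-hyperplane machines, Support vector machines, Model size

## 1. INTRODUCTION

The cost of a classifier on large data depends heavily on its size. Kernel SVMs are accurate, but on noisy data their number of support vectors is proportional to the number of examples [19]. Linear SVMs have fixed size and cannot express nonlinear concepts. The Multi-hyperplane Machine (MM) of Aiolli and Sperduti [1] is a compromise that assigns several weights to each class. Wang, Djuric, Crammer and Vucetic [20] made it scalable with the Adaptive MM (AMM), which creates and prunes weights during stochastic gradient descent.

AMM was designed to fill the representability gap between linear and kernel SVMs, and in experiments it fills part of it. On the ten-class OCR task of [20], the error is 8.41% for a linear SVM, 3.20% for AMM with about 65 weights, and 0.67% for an RBF SVM. It was later shown that MM can represent arbitrary concepts if the number of weights is unrestricted [7]. However, that number is what determines memory and prediction time. The question we address is how large it has to be.

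Known techniques give only a coarse answer. Polytope approximation [3, 8] and nearest-neighbor compression [9] lead to $B^{O(D)}$ weights for a smooth kernel machine of norm $B$ in dimension $D$. Since $O(B^2)$ support vectors suffice to approximate such a machine, $D$ can be replaced by $O(B^2)$. We know of no better distribution-free bound. Closest in spirit is the work of De, Nadimpalli and Servedio [6], which builds on the random polytopes of Nazarov [15]. They show that $2^{\Theta(\sqrt D)}$ halfspaces are necessary and sufficient to approximate a ball under the Gaussian measure. Their results concern convex targets and one distribution. Representing polyhedra by kernels [2, 10] and learning polyhedra [16] are related problems, but they do not bound the number of weights.

We determine the logarithm of this number up to a constant factor, jointly in the dimension, the norm and the accuracy. The upper bound rests on two facts. First, a maximum of $\exp(O(B^{2/3}))$ random hyperplanes evaluates a convex quadratic function of Frobenius norm $B$ to constant accuracy. Second, the same number of random hyperplanes locates an example well enough that the kernel machine can be replaced by a quadratic function. The lower bound shows that convex cells cannot do better, even for a quadratic kernel.

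**Table 1: Summary of notation**

| Symbol | Meaning |
|---|---|
| $D,\ M,\ k$ | Numbers of features, classes and weights |
| $F,\ B$ | Kernel machine and a bound on its norm |
| $\epsilon$ | Allowed additional error |
| $\ell$ | $\ln(M/\epsilon)$ |
| $t$ | $\min\{(B\ell)^{2/3},B^2\}$ |
| $\Psi(s)$ | $D\ln(1+s/D)$ |

## 2. PRELIMINARIES

Examples are pairs $(x,y)$, where $x\in\mathbb R^D$ is a unit vector and $y\in\{1,\dots,M\}$. Table 1 lists the main notation. The function $\Psi$ increases with $s$ and $D$, and

$$\tfrac12\min\{D,s\}\le\Psi(s)\le s,\qquad \Psi(as)\le a\Psi(s)\quad(a\ge1).\tag{1}$$

Norms of matrices and multilinear maps are Frobenius norms unless marked otherwise. We write $T[x]$ for $T(x,\dots,x)$.

### 2.1 Multi-Class Kernel SVM

We consider dot-product kernels

$$K(x,x')=\sum_{q\ge0}a_q(x^Tx')^q,\qquad a_q\ge0,\quad\sum_qa_q\le1.\tag{2}$$

Up to scaling, these are all the continuous rotation-invariant kernels that are positive definite on spheres of every dimension [17]. They include polynomial, RBF and Laplace kernels. A kernel is *nonlinear* if $a_q>0$ for some $q\ge2$.

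A multi-class SVM [5] has one score $F_i$ per class. A *kernel machine of norm at most $B$* is a map $F=(F_1,\dots,F_M)$ of the form

$$F(x)=\sum_q\sqrt{a_q}\,T_q[x],\qquad\sum_q\|T_q\|^2\le B^2,\tag{3}$$

where $T_q$ is a symmetric $q$-linear map into $\mathbb R^M$. Equivalently, the squared RKHS norms of the scores sum to at most $B^2$. The *margin error* of $F$ is the probability that $F_y(x)<1+\max_{i\ne y}F_i(x)$. A margin $\gamma$ in place of 1 is handled by replacing $B$ with $B/\gamma$.

For $\Lambda\ge1$, a kernel is *$\Lambda$-smooth* if

$$\sum_qa_q\binom qj^2\le(\Lambda^2/j)^j\quad\text{for all }j\ge1.\tag{4}$$

A kernel of degree at most $d$ is $ed$-smooth, because $\binom dj\le(ed/j)^j$. The RBF kernel $e^{-\beta\|x-x'\|^2/2}$ has $a_q=e^{-\beta}\beta^q/q!$ on the sphere. Bounding one binomial coefficient by $2^q$ bounds the left side of (4) by $e^\beta(2\beta)^j/j!$. This kernel is therefore smooth, with $\Lambda$ depending only on $\beta$.

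### 2.2 Multi-Hyperplane Machine

We append a constant feature 1 to each instance, so a weight defines an affine function of $x$. An MM with $k$ weights is a list of $k$ affine functions, each assigned to a class. It predicts the class of the largest one, with ties going to the earliest in the list. The regions on which the individual weights win partition $\mathbb R^D$ into convex cells.

Let $g(i,x)$ be the largest response among the weights of class $i$. AMM [20] reserves a zero weight for each class and seeks a weight matrix $\mathbf W$ that minimizes

$$P(\mathbf W)=\frac\lambda2\|\mathbf W\|^2+\mathbb E\max\Big(0,\,1+\max_{i\ne y}g(i,x)-g(y,x)\Big).\tag{5}$$

### 2.3 The Matching Problem

Fix the kernel, $D$, $M$, $B$ and $\epsilon$. Let $k^*$ be the least $k$ with the following property. For every kernel machine $F$ of norm at most $B$ and every distribution of examples, some MM with at most $k$ weights has error rate at most the margin error of $F$ plus $\epsilon$. The labels may be arbitrarily noisy.

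## 3. MATCHING A KERNEL SVM WITH HYPERPLANES

We first state the results. We then describe the conversion of a kernel machine into an MM, and finish with a consequence for the AMM objective. Longer proofs are in the Appendix.

### 3.1 Number of Weights

**THEOREM 1.** *Fix a nonlinear smooth kernel and let $M=2$. There are positive constants $c,C,B_0$, depending only on the kernel, such that for all $D\ge5$, $B\ge B_0$ and $0<\epsilon\le0.49$,*

$$c\,\Psi(t)\le\ln k^*\le C\,\Psi(t).$$

The theorem says that dimension stops mattering once it reaches $t$. For large $D$, an MM can be little better than guessing until $\ln k$ is of order $B^{2/3}$. From there until $\ln k$ is of order $B^2$, its worst-case additional error is $\exp(-\Theta((\ln k)^{3/2}/B))$. Theorem 1 follows from the next two results.

**THEOREM 2.** *There is an absolute constant $C$ such that, for all $D,M\ge2$, $B\ge1$ and $0<\epsilon\le1/2$:*

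*(a) $\ln k^*\le C\Lambda^2\,\Psi(t)$ for every $\Lambda$-smooth kernel;*

*(b) $\ln k^*\le C\ln^2(2B)\,\Psi(t)$ for every kernel of the form (2).*

**THEOREM 3.** *Fix a nonlinear kernel and let $M=2$. There are positive constants $c,B_0$ such that, for all $D\ge5$, $B\ge B_0$ and $0<\epsilon\le0.49$, some distribution has both of the following properties.*

*(a) A kernel machine of norm at most $B$ has margin error zero.*

*(b) Every classifier that is constant on the cells of a partition of $\mathbb R^D$ into at most $e^{c\Psi(t)}$ convex Borel sets has error rate greater than $\epsilon$.*

Theorem 2(b) does not depend on the bandwidth or degree of the kernel. Up to its logarithmic factor, no kernel (2) is harder to match than the quadratic one. Theorem 3 also applies to nearest-prototype rules and oblique decision trees.

### 3.2 Cascades

A *cascade* is a finite rooted tree whose leaves carry classes. Each internal node has one affine function per child and sends $x$ to the child with the largest value, with ties going to the earliest.

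**LEMMA 1.** *For every cascade with $k$ leaves, every distribution of $x$ and every $\eta>0$, some MM with $k$ weights agrees with the cascade with probability at least $1-\eta$.*

*Proof.* We use induction on the depth. Let $h_j$ be the functions at the root. Replace the $j$-th subtree by an MM with functions $h_{j,r}$, with total disagreement probability at most $\eta/2$. Consider the MM with functions $n^2h_j-nj+h_{j,r}$, listed lexicographically. For each fixed $x$ and all large $n$, it selects the same $j$ as the root and the same $r$ as the $j$-th machine. Dominated convergence completes the proof. ∎

### 3.3 Random Weights

Call a positive semidefinite matrix $\mathbf C$ *$s$-cheap* if $\mathbf C\preceq s\mathbf I+s^2\mathbf G$ for some positive semidefinite $\mathbf G$ of trace at most 1. Since $\mathbf C\preceq s\mathbf I+\mathbf C^2/s$, this holds whenever $\|\mathbf C\|\le s^{3/2}$.

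**LEMMA 2.** *Let $\mathbf C$ be $s$-cheap, $0<\delta<1$ and $m=\lceil4e^{3\Psi(s)}/\delta\rceil$. There are random affine functions $h_1,\dots,h_m$ and random vectors $u_1,\dots,u_m$ such that, for every fixed $x$ with $\|x\|\le1$:*

*(a) With probability at least $1-2\delta$,*

$$\Big|\max_jh_j(x)-\tfrac12x^T\mathbf Cx\Big|\le\ln(4/\delta).$$

*(b) If $J$ is the index attaining the maximum and $z$ is a standard Gaussian vector, then for every Borel set $E$,*

$$\Pr(u_J\in E)\ge\Pr(\mathbf C^{1/2}x+z\in E)-\delta.$$

The value of the winning weight evaluates a quadratic function, and its identity provides a noisy observation of $x$. The proof combines the Gumbel-max identity [14] with importance sampling [4], as in channel simulation [13].

### 3.4 The Conversion Algorithm

For a machine (3), define the positive semidefinite matrix $\mathbf G$ by

$$v^T\mathbf Gv=B^{-2}\sum_{q\ge1}\|T_q(v,\cdot)\|^2.\tag{6}$$

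Its trace is at most 1, and it measures the sensitivity of $F$ in each direction. Algorithm 1 builds a cascade with two levels. The root observes $x$ with noise, more precisely in the sensitive directions. Each child evaluates a quadratic approximation of $F$. Here $A$ is a large absolute constant.

> **Algorithm 1** Conversion of a kernel machine
>
> **Input:** $F$ of norm at most $B$ for a $\Lambda$-smooth kernel, and $\epsilon$ with $\ell<\min\{D,B^2\}$
>
> **Initialize:** $\delta=\epsilon/(8M)$, $s=A\Lambda^2t$, $\mathbf C=s(\mathbf I+\ell\mathbf G)$
>
> 1. Draw $(h_j,u_j)_{j\le m}$ from Lemma 2 for $\mathbf C$, and place the $h_j$ at the root.
> 2. Draw an independent standard Gaussian vector $z'$.
> 3. For each child $j$:
>    - Set $p=\mathbf C^{-1/2}(u_j+\sqrt{-1}\,z')$.
>    - Let $Q$ be the real part of the second-order Taylor polynomial of $F$ at $p$. Write $Q_i(x)=x^T\mathbf A_ix+e_i(x)$, with $\mathbf A_i$ symmetric and $e_i$ affine.
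>    - If $\sum_i\|\mathbf A_i\|^2>(22B\Lambda^2)^2$, make this child a leaf of any class.
>    - Otherwise set $\mathbf S=(\sum_i\mathbf A_i^2)^{1/2}$. For each class $i$, draw fresh functions $h_{i,1},\dots,h_{i,m}$ from Lemma 2 for $80\ell(\mathbf S+\mathbf A_i)$. Attach $m$ leaves of class $i$ with the functions $h_{i,r}/(40\ell)+e_i$.

The expansion point $p$ is complex, but all weights are real. Real noise alone would create a bias that grows with $D$. Adding an equal amount of imaginary noise removes the bias, a device known from measurement error models [18].

**PROPOSITION 1.** *Let $F$ have norm at most $B$ for a $\Lambda$-smooth kernel, where $B\ge1$, and let $0<\epsilon\le1/2$. There is a random cascade with at most $\exp(C\Lambda^2\Psi(t))$ leaves, $C$ an absolute constant, with the following property. For every fixed $x$ with $\|x\|\le1$, with probability at least $1-\epsilon/2$ its prediction $\hat y$ satisfies*

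$$F_{\hat y}(x)\ge\max_iF_i(x)-0.4.$$

If $(x,y)$ has margin at least 1, this inequality forces $\hat y=y$. Averaging over the examples, fixing a good cascade and applying Lemma 1 with $\eta=\epsilon/2$ proves Theorem 2(a). For Theorem 2(b), we first cut the sphere into $(2B)^{O(1)}$ pieces, on each of which $F$ is close to a polynomial of degree $O(\ln 2B)$.

### 3.5 Regularization

AMM has no fixed number of weights, but its regularizer limits how many can be useful.

**COROLLARY 1.** *Fix a nonlinear kernel. There is $c>0$ such that the following holds for all large $B$ and all $D\ge B^{2/3}$. On some two-class distribution, a kernel machine of norm at most $B$ has zero hinge loss, while $P(\mathbf W)>0.4$ for every $\mathbf W$ and every $\lambda\ge\exp(-cB^{2/3})$.*

*Proof.* Take the distribution of Theorem 3 with $\epsilon=0.49$. By (1), $\Psi(t)\ge B^{2/3}/2$. Suppose $P(\mathbf W)\le0.4$, and prune all nonzero weights of norm at most $1/40$. At most $1280/\lambda+2$ weights remain. Because of the reserved zero weights, each $g(i,x)$ falls by at most $\sqrt2/40<0.04$. The pruned machine thus has hinge loss, and hence error rate, at most $0.44$. For small $c$ and large $B$ this contradicts Theorem 3. ∎

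## 4. COMPARISONS

Table 2 sets Theorem 1 against the covering bounds of Section 1.

**Table 2: The value of $\ln k^*$ for a fixed nonlinear smooth kernel and two classes**

| Regime | Covering bound | Theorem 1 |
|---|---|---|
| $D\ge B^2$, constant $\epsilon$ | $O(B^2\ln B)$ | $\Theta(B^{2/3})$ |
| $D\ge B^2$, $\ell\le B^2$ | $O(B^2\ln B)$ | $\Theta((B\ell)^{2/3})$ |
| $D\ge B^2$, $\ell\ge B^2$ | $O(B^2\ln B)$ | $\Theta(B^2)$ |
| $5\le D\le t$ | $O(D\ln B)$ | $\Theta(D\ln(1+t/D))$ |

**MM vs. Kernel SVM.** The value $k^*$ does not depend on the number of training examples. However, $O(B^2)$ support vectors already approximate any kernel machine (Step 1 in the proof of Theorem 2(b)). In the worst case, hyperplanes are exponentially less economical than support vectors.

**Representation vs. Training.** Corollary 1 shows that the gap can persist even if (5) is minimized exactly. Conversely, Theorem 2 does not say that stochastic gradient descent finds the constructed weights, and Lemma 1 does not control their norms. The constants are large, and particular data sets may need far fewer weights.

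## 5. CONCLUSIONS

We determined the logarithm of the number of hyperplanes needed to match a kernel SVM, up to a constant factor for nonlinear polynomial and RBF kernels and up to a factor $O(\ln^2B)$ for all other nonlinear dot-product kernels. In high dimension and at fixed accuracy it is of order $B^{2/3}$. It remains open whether the logarithmic factor can be removed, and whether a local training rule can approach this model size.

## APPENDIX

### Proof of Lemma 2

Let $c_i$ be the eigenvalues of $\mathbf C$. By monotonicity of eigenvalues, $c_i\le s(1+sg_i)$ for some $g_i\ge0$ with $\sum_ig_i\le1$. Put $\tau=\min\{s,D\}$ and $v_i=\max\{1,c_i/\tau\}$.

Let $p_x$ be the density of $N(\mathbf C^{1/2}x,\mathbf I)$. Let $p_*$ be the centered Gaussian density with variances $v_i$ along the eigenvectors of $\mathbf C$, and write $\mathbb E_*$ for expectation under it. Put $L_x=p_x/p_*$, so that $\mathbb E_*L_x=1$. In the eigenbasis, a Gaussian integral gives

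$$\mathbb E_*L_x^2=\prod_i\frac{v_i}{\sqrt{2v_i-1}}\exp\Big(\frac{c_ix_i^2}{2v_i-1}\Big)\le e^\tau\prod_i\sqrt{v_i}.$$

We have $v_i\le(s/\tau)(1+sg_i)$, $\tau\le2\Psi(s)$ and $D\ln(s/\tau)\le\Psi(s)$. Concavity gives $\sum_i\ln(1+sg_i)\le\Psi(s)$. Hence

$$\mathbb E_*L_x^2\le e^{3\Psi(s)}.\tag{7}$$

Draw $u_1,\dots,u_m$ from $p_*$ and standard Gumbel variables $\gamma_1,\dots,\gamma_m$, all independently. Define

$$h_j(x)=\ln L_x(u_j)+\tfrac12x^T\mathbf Cx-\ln m+\gamma_j.$$

The quadratic terms in $x$ cancel, so $h_j$ is affine. Given the $u_j$, the Gumbel-max identity says that $J=j$ with probability proportional to $L_x(u_j)$, and that the maximum is distributed as

$$\tfrac12x^T\mathbf Cx+\ln\Big(\frac1m\sum_jL_x(u_j)\Big)+\gamma,$$

with $\gamma$ standard Gumbel. By (7) and Chebyshev's inequality, the average lies in $[1/2,3/2]$ with probability at least $1-\delta$. Also $\Pr(|\gamma|>\ln(2/\delta))\le\delta$. This proves (a).

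For (b), use symmetry and then Jensen's inequality over $u_2,\dots,u_m$:

$$\Pr(u_J\in E)=\mathbb E\frac{m\,1_E(u_1)L_x(u_1)}{\sum_jL_x(u_j)}\ge\mathbb E_*\frac{m\,1_EL_x}{L_x+m-1}\ge\mathbb E_*[1_EL_x]-\frac{\mathbb E_*L_x^2}{m}.$$

The first term on the right is $\Pr(\mathbf C^{1/2}x+z\in E)$, and the second is at most $\delta$. ∎

### Proof of Proposition 1

Fix $x$ in the unit ball. Expanding (3) gives $F(x+w)=\sum_{j\ge0}H_j[w]$, where

$$H_j=\sum_q\sqrt{a_q}\binom qjT_q(\underbrace{x,\dots,x}_{q-j},\cdot).$$

For $j\ge1$ put $\beta_j=B\Lambda^jj^{-j/2}$. By (4), (6) and the Cauchy–Schwarz inequality,

$$\|H_j\|\le\beta_j,\qquad\|H_j(v,\cdot)\|\le\beta_j\sqrt{v^T\mathbf Gv}.\tag{8}$$

The same estimate shows that the expansion converges absolutely for every complex $w$.

**Case 1: $\ell\ge\min\{D,B^2\}$.** Here $\Psi(B^2)\le3\Psi(t)$. Indeed, either $t=B^2$, or $D\le\ell$ and therefore $t/D\ge(B^2/D)^{1/3}$.

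Write $|v|_G=\sqrt{v^T\mathbf Gv}$. By (8) with $j=1$, the map $F$ is $B\Lambda$-Lipschitz in this seminorm on the unit ball. Take a maximal set of points $x_a$ in the ball with pairwise distances greater than $r=0.2/(B\Lambda)$. Label each by a class maximizing $F_i(x_a)$. The nearest-point rule in $|\cdot|_G$ is a cascade with one internal node, and it satisfies the required inequality at every $x$.

We count the points as in the proof of the dual Sudakov inequality [12]. Apply (7) to $\mathbf C=s\mathbf I$ with $s=16/r^2$. The sets $E_a=\{u:|u-\sqrt s\,x_a|_G\le2\}$ are disjoint. By Markov's inequality, $E_a$ has probability at least $3/4$ under $p_{x_a}$. By Cauchy–Schwarz, it has probability at least $(3/4)^2e^{-3\Psi(s)}$ under $p_*$. There are thus at most $2e^{3\Psi(400B^2\Lambda^2)}$ points, and (1) gives the claim.

**Case 2: $\ell<\min\{D,B^2\}$.** Now $t^{3/2}=B\ell$ and $\ell\le\min\{D,t\}\le2\Psi(t)$. We run Algorithm 1. The matrix $\mathbf C$ is $s$-cheap because $\ell\le s$. Since $\ell\ge\ln4$, we have $\nu:=\ln(1/\delta)\le3\ell$ and $\ln(4/\delta)\le4\ell$. Write $\|Y\|_\nu=(\mathbb E\|Y\|^\nu)^{1/\nu}$.

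*Step 1: moments.* Suppose first that the root returns exactly $u=\mathbf C^{1/2}x+z$. Then $p=x+\zeta$, where $\zeta=\mathbf C^{-1/2}(z+\sqrt{-1}\,z')$.

Let $S$ be an $n$-linear map into a finite-dimensional Hilbert space, extended multilinearly to complex arguments. For independent copies $\zeta_1,\dots,\zeta_n$ of $\zeta$ we have the decoupling inequality (compare [11])

$$\|S[\zeta]\|_\nu\le n^{n/2}\|S(\zeta_1,\dots,\zeta_n)\|_\nu.\tag{9}$$

To see this, put $\zeta_0=n^{-1/2}\sum_a\zeta_a$, which is distributed as $\zeta$. The residuals $\zeta_a-\zeta_0/\sqrt n$ are independent of $\zeta_0$, and their joint law is unchanged by multiplication by a unit complex number. In the multilinear expansion, every term containing a residual therefore has conditional mean zero. So $\mathbb E[S(\zeta_1,\dots,\zeta_n)\mid\zeta_0]=n^{-n/2}S[\zeta_0]$, and Jensen's inequality gives (9).

For a linear map $R$ into a Hilbert space, Gaussian concentration [12] gives

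$$\|Rz\|_\nu\le\|R\|+O(\sqrt\nu)\,\|R\|_{\rm op}.$$

Apply this to $Rv=S(\mathbf C^{-1/2}v,\cdot)$. Since $\mathbf C\succeq s\mathbf I$, there is an absolute constant $c_0$ such that

$$\|S(\zeta,\cdot)\|_\nu\le c_0\sqrt{\ell/s}\,\|S\|.\tag{10}$$

For $S=H_j$ we can do better. By (8) and $\mathbf C\succeq s\ell\mathbf G$, we have $\|R\|\le\beta_j/\sqrt s$ and $\|R\|_{\rm op}\le\beta_j/\sqrt{s\ell}$. Enlarging $c_0$ if necessary,

$$\|H_j(\zeta,\cdot)\|_\nu\le c_0\beta_j/\sqrt s.\tag{11}$$

Put $\rho=c_0\Lambda\sqrt{\ell/s}=c_0\sqrt{\ell/(At)}$, which is at most $1/2$ for large $A$. Apply (9), and fill the arguments one at a time, conditioning on the earlier ones. This gives

$$\|H_j[\zeta]\|_\nu\le B\ell^{-1/2}\rho^j,\qquad\|H_j(\underbrace{\zeta,\dots,\zeta}_{j-2},\cdot,\cdot)\|_\nu\le B\Lambda^2\rho^{j-2}.\tag{12}$$

The first bound uses (11) for the first argument and (10) for the rest. The second uses only (10).

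*Step 2: the quadratic approximation.* Let $f(\theta)=F(x+\theta\zeta)=\sum_j\theta^jH_j[\zeta]$. The second-order Taylor polynomial of $F$ at $p$, evaluated at $x$, equals

$$f(1)-f'(1)+\tfrac12f''(1)=F(x)+\sum_{j\ge3}\binom{j-1}2H_j[\zeta].$$

By (12) and $t^{3/2}=B\ell$,

$$\|Q(x)-F(x)\|_\nu\le\frac{B\ell^{-1/2}\rho^3}{(1-\rho)^3}\le8c_0^3A^{-3/2}.$$

The tuple $\mathbf A=(\mathbf A_1,\dots,\mathbf A_M)$ is the real part of $\sum_{j\ge2}\binom j2H_j(\zeta,\dots,\zeta,\cdot,\cdot)$. Hence $\|\mathbf A\|_\nu\le B\Lambda^2(1-\rho)^{-3}\le8B\Lambda^2$.

By Markov's inequality, $\|Y\|>e\|Y\|_\nu$ has probability at most $e^{-\nu}=\delta$. For large $A$, therefore, with probability at least $1-2\delta$,

$$\|Q(x)-F(x)\|\le0.1\quad\text{and}\quad\|\mathbf A\|\le22B\Lambda^2.\tag{13}$$

Now apply Lemma 2(b) conditionally on $z'$. It shows that (13) holds at the child that $x$ actually reaches with probability at least $1-3\delta$.

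*Step 3: the second level.* The square root is operator monotone, so $\mathbf S\succeq(\mathbf A_i^2)^{1/2}\succeq-\mathbf A_i$. Also $\|\mathbf S\|=\|\mathbf A\|$. At every child that is not a leaf, $80\ell(\mathbf S+\mathbf A_i)$ is thus positive semidefinite with norm at most $3520B\ell\Lambda^2$. For large $A$ this is at most $s^{3/2}$, so the matrix is $s$-cheap.

Suppose (13) holds. By Lemma 2(a), except with probability $2M\delta$, the largest response of every class $i$ is within $\ln(4/\delta)/(40\ell)\le0.1$ of $x^T\mathbf Sx+Q_i(x)$. It is then within $0.2$ of $x^T\mathbf Sx+F_i(x)$. The first term is common to all classes, so the required inequality follows.

The total failure probability is at most $(3+2M)\delta\le\epsilon/2$. There are at most $Mm^2$ leaves, and $\ln(Mm^2)=O(\Psi(s)+\ell)=O(\Lambda^2\Psi(t))$. ∎

### Proof of Theorem 2(b)

Put $\eta=1/20$, $L=8\ln(B/\eta)$ and $\omega=\eta/(2BL)$. Approximation errors below refer to each score separately.

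*Step 1: few support vectors.* We use the perceptron argument. Start with $R=F$. While $|R_i(c)|>\eta$ for some class $i$ and unit vector $c$, subtract $\eta\,\mathrm{sign}(R_i(c))K(c,\cdot)$ from $R_i$. Each step lowers the squared norm by at least $\eta^2$, so there are at most $B^2/\eta^2$ steps. The machine $\tilde F=F-R$ is within $\eta$ of $F$ on the sphere and has norm at most $2B$. Its scores are kernel expansions whose coefficients have total absolute value at most $B^2/\eta$.

Let $\mathcal C$ consist of the points used, one arbitrary unit vector, and their negatives. The root of the cascade selects the $c\in\mathcal C$ that maximizes $c^Tx$. Write $x=c\cos\varphi+x_\perp$, with $x_\perp\perp c$ and $0\le\varphi\le\pi/2$. Every $c'\in\mathcal C$ then satisfies $|x^Tc'|\le\cos\varphi\le e^{-\varphi^2/2}$.

*Step 2: slabs.* Let $\varphi_n=(\pi/2)(1+\omega)^{-n}$ for $n\ge0$. Slab $n$ is the range $\varphi_{n+1}\le\varphi\le\varphi_n$. Let $P_n$ consist of the terms of $\tilde F$ with $q\le q_n:=L/\varphi_n^2$. On slab $n$ we have $\varphi^2\ge\varphi_n^2/2$, so the omitted terms total at most $(B^2/\eta)e^{-L/4}=\eta$.

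Put $\kappa_n=\sum_{q\le q_n}a_qq\varphi_n^2$. Since $\|x^{\otimes q}-c^{\otimes q}\|^2=2-2\cos^q\varphi\le q\varphi^2$, on slab $n$ we have

$$\|P_n(x)-P_n(c)\|\le2B\sqrt{\kappa_n}.$$

Call the slab *quiet* if the right side is at most $\eta$, and *busy* otherwise. Summing a geometric series for each $q$ gives $\sum_n\kappa_n\le2L/\omega$. Only $(2B)^{O(1)}$ slabs are therefore busy.

By (3) and Cauchy–Schwarz, $\sum_n\|P_{n+1}(c)-P_n(c)\|\le2B$. The quiet slabs can thus be grouped into $(2B)^{O(1)}$ runs of consecutive slabs, within each of which $P_n(c)$ stays within $\eta$ of its first value. The last run is infinite. We include $\varphi=0$ in it, which is valid because $P_n(c)\to\tilde F(c)$. On each run, $F$ is within $4\eta$ of a constant vector, and we predict a class maximizing that vector.

The runs and busy slabs are finitely many intervals of $c^Tx$. If their dividing points are $\theta_1<\theta_2<\cdots$, one node with functions $j\,c^Tx-\sum_{r\le j}\theta_r$, $j=0,1,\dots$, separates them.

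*Step 3: a busy slab.* Let $w=x_\perp/\sin\varphi_n$. This is a linear function of $x$, and $\|w\|\le1$ on slab $n$. The point $x'=c\cos\varphi_n+w\sin\varphi_n$ lies in the unit ball, and $\|x-x'\|\le\omega\varphi_n^2$. Since $P_n$ is $2Bq_n$-Lipschitz on the ball, $\|P_n(x)-P_n(x')\|\le2BL\omega=\eta$.

As a function of $w\in c^\perp$, the map $P_n(x')$ has norm at most $2B$ for the kernel

$$\sum_{q\le q_n}a_q\big(\cos^2\varphi_n+w^Tw'\sin^2\varphi_n\big)^q=\sum_da_d'(w^Tw')^d.$$

Here $\sum_da_d'\le1$ and $\sum_da_d'2^d\le(1+\varphi_n^2)^{q_n}\le e^L$. Hence $\sum_{d>3L}a_d'\le e^{-L}$, and dropping the degrees above $3L$ changes the scores by at most $2Be^{-L/2}\le\eta$.

What remains is within $4\eta$ of $F(x)$ and has norm at most $2B$ for a $3eL$-smooth kernel. Attach to the slab the random cascade that Proposition 1 provides for it.

*Step 4: conclusion.* For each unit vector $x$, with probability at least $1-\epsilon/2$, the predicted class has score within $0.4+8\eta<1$ of the largest score of $F$. The number of leaves is $(2B)^{O(1)}\exp(O(L^2\Psi(t)))$, and $\Psi(t)\ge1/2$. Averaging and Lemma 1 finish the proof, as in part (a). ∎

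### Proof of Theorem 3

*Step 1: a convex set between two spheres.* Let $\sigma_a$ be the uniform probability measure on the sphere of radius $a$ in $\mathbb R^n$, where $n\ge2$. Suppose $0<2\delta\le\eta\le1/2$, and put $\alpha=(2\eta)^{(n-1)/2}$. We claim that every convex Borel set $E$ satisfies

$$\sigma_{1-\delta}(E)\ge e^{-2n\delta/\eta}\big(\sigma_1(E)-\alpha\big).\tag{14}$$

If $E$ has no point of norm less than $1-\eta$, it lies in a halfspace at distance $1-\eta$ from the origin. A cap of angular radius $\theta\le\pi/2$ has measure at most $\sin^{n-1}\theta$. So $\sigma_1(E)\le\alpha$, and (14) holds.

Otherwise take $p\in E$ with $\|p\|<1-\eta$. For $a\in\{1-\delta,1\}$, the ray from $p$ in a unit direction $v$ meets the sphere of radius $a$ at distance

$$\rho_a=h_a-p^Tv,\qquad h_a=\sqrt{(p^Tv)^2+a^2-\|p\|^2}.$$

The cosine between the ray and the normal there is $h_a/a$. So $\sigma_a$, expressed in the variable $v$, has density $\rho_a^{n-1}/(h_aa^{n-2})$ with respect to the uniform law.

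By convexity of the norm, $p+(1-\delta/\eta)\rho_1v$ has norm at most $1-\delta$. Hence $\rho_{1-\delta}\ge(1-\delta/\eta)\rho_1$. The denominator of the density increases with $a$, so the inner density is at least $(1-\delta/\eta)^{n-1}\ge e^{-2n\delta/\eta}$ times the outer one. If the outer intersection point lies in $E$, so does the inner one. This proves (14).

*Step 2: the distribution.* Suppose $2n+1\le D$. Write $x=(x_0,x_1,x_2)$ with $x_0=1/\sqrt2$ and $x_1,x_2\in\mathbb R^n$, and set any remaining coordinates to zero. Choose radii $R$ and $r=(1-\delta)R$ with $R^2+r^2=1/2$. The two classes are equally likely. The pair $(x_1,x_2)$ has law $\mu_1=\sigma_R\times\sigma_r$ in class 1 and $\mu_2=\sigma_r\times\sigma_R$ in class 2.

Fix $q\ge2$ with $a_q>0$. The machine

$$F_1(x)=-F_2(x)=\frac{(\sqrt2\,x_0)^{q-2}\big(\|x_1\|^2-\|x_2\|^2\big)}{2(R^2-r^2)}$$

has margin exactly 1 on every example. Since $R^2-r^2\ge\delta/4$, its norm is at most $b\sqrt n/\delta$, where $b=2^{q/2+1}/\sqrt{a_q}$.

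Let $\mu_0=\sigma_R\times\sigma_R$, and let $E$ be a cell of a partition into $k$ convex sets. Apply (14), scaled by $R$, to the sections of $E$ in which one block is fixed. Integrating over that block gives

$$\min\{\mu_1(E),\mu_2(E)\}\ge e^{-2n\delta/\eta}\big(\mu_0(E)-\alpha\big).$$

Summing over cells, every classifier that is constant on them has error rate at least

$$\tfrac12e^{-2n\delta/\eta}(1-k\alpha).\tag{15}$$

*Step 3: parameters.* Let $t_1=\max\{(800b)^4,10^{32}\}$ and

$$n=\Big\lfloor\min\Big\{\frac{D-1}2,\frac t{t_1}\Big\}\Big\rfloor,\qquad\delta=\frac{b\sqrt n}B,\qquad\eta=400b\sqrt{\frac nt}.$$

Since $t\ge B^{2/3}$, we have $n\ge2$ when $B\ge B_0:=(2t_1)^{3/2}$. The norm of $F$ is at most $B$. From $t\le B^2$ we get $2\delta\le\eta$, and the choice of $t_1$ gives $2\eta\le(n/t)^{1/4}\le1$. Finally,

$$\frac{2n\delta}\eta=\frac{n\sqrt t}{200B}\le\frac{t^{3/2}}{200B}\le\frac\ell{200}.$$

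If $k\alpha\le1/100$, then (15) is at least $0.495(\epsilon/2)^{1/200}$, which exceeds $\epsilon$ for all $0<\epsilon\le0.49$. Error rate at most $\epsilon$ therefore requires

$$k>\frac1{100\alpha}\ge\frac1{100}\Big(\frac tn\Big)^{(n-1)/8}\ge\Big(\frac tn\Big)^{(n-1)/16}\ge\Big(\frac tn\Big)^{n/32}.$$

If $n=\lfloor t/t_1\rfloor$, then $n\ln(t/n)\ge t/(2t_1)\ge\Psi(t)/(2t_1)$. Otherwise $D/3\le n\le D$ and $t/n\ge2$, so $n\ln(t/n)\ge\Psi(t)/6$. In both cases $\ln k>c\Psi(t)$ with $c=1/(64t_1)$. ∎
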